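# Note on the equilibria of alternating particle chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an infinite chain of alternating charges on the line can be in mechanical equilibrium without being a crystal. We prove that it cannot if the force is completely monotone and vanishes at infinity, which includes the Riesz, logarithmic and Yukawa interactions. Every equilibrium is equidistant, and every equilibrium in a uniform external field is 2-periodic. No periodicity, density or separation is assumed. This also answers a question of Giuliani, Lebowitz and Lieb on metastable stripes, and classifies the locally finite unions of intervals with constant nonlocal mean curvature. For power laws we show in addition that the energy of a periodic chain is convex in the positions, and that every periodic chain relaxes exponentially fast to the equidistant one.

## 1. Introduction

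Crystallization theorems usually identify the configuration of lowest energy [2]. They leave open whether the forces can also balance in defective or disordered configurations, where the system could get stuck. We consider this question for the alternating chains of Bétermin, Knüpfer and Nolte [1], in which particles of different type repel each other and particles of the same type attract. For the neutral chain with potentials $\pm|x|^{-p}$, $p\ge p_0\approx0.655$, these authors proved that the equidistant configuration is the unique minimizer among periodic configurations of given density.

In this neutral model, the force acting on a particle from either side is an alternating series with decreasing terms. It therefore converges for *every* locally finite chain, however irregular the chain is and however slowly the force decays, and one can ask for the list of all equilibria. In this paper we give that list for all completely monotone forces: it consists of the equidistant chains and, in a uniform field, of the 2-periodic chains. For power laws we also show that the dynamics finds the crystal from any periodic initial state.

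For identical particles, Ventevogel [13] proved the optimality of the equidistant configuration for convex potentials, and Benjamini asked whether every equilibrium is equidistant. Georgakopoulos and Kolountzakis [10] showed that this is so if a largest or smallest gap exists, and Ferudun [9] recently treated arbitrary configurations for the inverse-square force. The relaxation of periodic systems of identical screened particles is studied in [7]. The arguments in [9, 10] use that all pair forces are repulsive, which fails for alternating chains.

Alternating chains also describe the domain walls of a two-phase medium. In that setting, the periodicity of *minimizers* was proved by Müller [12] for a particular kernel, and by Giuliani, Lebowitz and Lieb [11] for all integrable completely monotone kernels. The closest result on *critical points* that we know of is in [11, end of Sect. 3]. It states that, in a bounded interval and for a single exponential kernel, all critical points are simple periodic. The authors ask whether other "metastable" states can exist for general completely monotone kernels, or for convex ones. We show that they cannot in the first case and that they can in the second. The unrestricted problem on the whole line seems not to have been considered.

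For the kernel $|x|^{-1-s}$, our equilibria are the boundaries of sets with constant nonlocal mean curvature. In any dimension, bounded smooth sets with this property are balls [3, 5], while unbounded periodic examples exist [3]. Our result describes all such sets that are locally finite unions of parallel slabs.

The main new ingredient is a mean value property that holds despite the mixed signs of the interaction (Proposition 2.5). It is obtained by sweeping each charge onto two well-chosen points. The reduction to exponential kernels is as in [11], and the use of an extremal gap is in the spirit of [10], although we extremize a different quantity. Touching by barriers is a standard technique for nonlocal elliptic equations (see e.g. [4]). The convexity result uses the classical hypermetric inequality on the line (see [8]) and Pólya's decomposition of a convex function into tent functions.

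## 2. Setting and statement of main results

In the notation of [1], we take $f_{12}=-f_{11}=-f_{22}=f$. We assume that the force $\psi:=-f'$ is positive on $(0,\infty)$ and decreases to $0$.

**Definition 2.1 (Chains and equilibria).**

1. A *chain* is a strictly increasing sequence $X=(x_k)_{k\in\mathbb Z}$ with $x_k\to\pm\infty$ as $k\to\pm\infty$. The type of $x_k$ is the parity of $k$. The gap $I_k:=(x_k,x_{k+1})$ has length $d_k$ and midpoint $y_k$.
2. For $N\in2\mathbb N$, the chain is *$N$-periodic with density $\rho$* if $x_{k+N}=x_k+N/\rho$ for all $k$. It is *equidistant* if all $d_k$ are equal.
3. The force on $x_n$ is
$$
F_n(X):=\sum_{k\ge1}(-1)^{k+1}\psi(x_n-x_{n-k})-\sum_{k\ge1}(-1)^{k+1}\psi(x_{n+k}-x_n).
$$
The chain is an *equilibrium in the field* $H\in\mathbb R$ if $F_n(X)=(-1)^nH$ for all $n$.

Reversing the sign of all interactions only replaces $H$ by $-H$, so the classification below also covers ordinary charges $\pm1$. Our main assumption is that
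$$
\psi(r)=\int_{(0,\infty)}e^{-tr}\,d\mu(t)<\infty\qquad\text{for all }r>0, \tag{2.1}
$$
for a nonzero positive measure $\mu$. By Bernstein's theorem (see [6]), this means that $\psi$ is completely monotone, not identically zero, and vanishes at infinity. Examples are $f(r)=r^{-p}$ with $p>0$, $f(r)=-\log r$, $f(r)=-r^{-p}$ with $-1<p<0$, $f(r)=e^{-r}$ and $f(r)=e^{-r}/r$.

By symmetry, every 2-periodic chain is an equilibrium in some field. Our main result is the converse.

**Theorem 2.2 (Classification of equilibria).** *Assume (2.1), and let $X$ be an equilibrium in a field $H\in\mathbb R$. Then $d_{k+2}=d_k$ for all $k\in\mathbb Z$. If $H=0$, then $X$ is equidistant.*

In particular, no isolated defect, no interface between two crystals and no quasiperiodic chain is in equilibrium, even an unstable one. For two-phase media the result reads as follows.

**Corollary 2.3 (No metastable stripes).** *Let $v\not\equiv0$ be even, completely monotone on $(0,\infty)$ and integrable at infinity. Let $u:\mathbb R\to\{\pm1\}$ be piecewise constant, with a locally finite set of at least three jumps. Suppose that*
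$$
(v*u)(x):=\mathrm{p.v.}\int_{\mathbb R} v(x-y)u(y)\,dy
$$
*takes the same value at all jumps. Then $u$ is periodic with two jumps per period. If the common value is $0$, then all stripes have the same width.*

The states in the question of [11] are the functions on an interval whose extension by reflection satisfies this hypothesis, with $v$ integrable. They are therefore all simple periodic.

For $v(x)=|x|^{-1-s}$, $s\in(0,1)$, the quantity $-v*u$ is the nonlocal mean curvature of $\{u=1\}$. Hence a nontrivial, locally finite union of intervals has constant nonlocal mean curvature if and only if it is a half-line, a bounded interval, the complement of a bounded interval, or an equally spaced array of equal intervals. The same list holds for unions of parallel slabs in $\mathbb R^d$, since integrating $|x|^{-d-s}$ over $d-1$ variables gives a multiple of $v$.

**Remark 2.4 (Convex kernels are not enough).** Let $v$ be the piecewise affine interpolant of $e^{-|x|}$ at the integers. It is positive, integrable, and convex and strictly decreasing on $(0,\infty)$. The function $\sum_{j\in\mathbb Z} v(\cdot+j)$ is 1-periodic and affine on $[0,1]$, hence constant. So $v*u$ is constant for *every* 1-periodic $u$, and it vanishes if $u$ has mean zero. Thus Corollary 2.3 fails for this kernel, which settles the second part of the question in [11].

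We now state the identity behind Theorem 2.2. Given a chain, let $u:=(-1)^k$ on $I_k$, and let $U$ be a primitive of $u$. This is a sawtooth function with corners at the particles. Since (2.1) is preserved by dilations, a chain with bounded gaps can be normalized so that $d_k\le1$.

**Proposition 2.5 (Mean value property).** *Assume (2.1) and let $\kappa\in(0,1)$. There are a constant $c>0$ and a continuous, decreasing, integrable function $G:[4,\infty)\to(0,\infty)$, depending only on $\psi$ and $\kappa$, with the following property.*

*Let $X$ be a chain with $d_k\le1$ for all $k$, let $n\in\mathbb Z$, and let $\ell$ be an affine function with slope $m\in[-\kappa,\kappa]$ and $\ell(y_n)=U(y_n)$. Then there are weights $\omega_k\in(0,\infty)$, $k\ne n$, depending on $X,n,m$, such that*
$$
(-1)^{n+1}(F_n+F_{n+1})=d_n\sum_{k\ne n}\omega_kd_k\big(U(y_k)-\ell(y_k)\big), \tag{2.2}
$$
*and*
$$
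\omega_k\ge c\ \text{ if }|y_k-y_n|\le4,\qquad \sum_{|y_k-y_n|\ge r}\omega_kd_k|y_k-y_n|\le G(r)\ \text{ for }r\ge4. \tag{2.3}
$$

At an equilibrium, the left-hand side of (2.2) vanishes. So if $k\mapsto U(y_k)-my_k$ attains its maximum, then it is constant. For a periodic chain this applies at once, with $m$ the mean of $u$. For a general chain we have to prove that a mean exists and that the maximum is attained.

Finally, we consider the dynamics. If $f$ vanishes at infinity, the energy of an $N$-periodic chain considered in [1] is
$$
E(X)=\frac2N\sum_{n=1}^N\sum_{k\ge1}(-1)^{k+1}f(x_{n+k}-x_n),
$$
and $\partial E/\partial x_n=-\frac2NF_n$ at fixed density. Every second term of this sum is concave. For power laws the sum is nevertheless convex.

**Theorem 2.6 (Convexity and relaxation for power laws).** *Let $\psi(r)=r^{-1-p}$ with $p>-1$, and fix $N\in2\mathbb N$ and $\rho>0$.*

1. *If $X,X'$ are $N$-periodic with density $\rho$ and $x_n-x_n'$ is not constant, then*
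$$
\sum_{n=1}^N\big(F_n(X)-F_n(X')\big)(x_n-x_n')<0 .
$$
*In particular, for $p>0$ the energy $E$ is strictly convex modulo translations.*
2. *For every $N$-periodic initial chain of density $\rho$, the $N$-periodic solution of $\dot x_n=F_n(X)$ exists for all positive times, has no collisions, and converges exponentially fast to an equidistant chain.*

Part 1 implies that the equidistant chain is the unique minimizer for all $p>0$, as expected in [1]. We do not claim this consequence as new, since minimality can also be obtained by superposing exponentials as in [11].

**Remark 2.7 (Rigidity without convexity).** The energy is not convex for all forces (2.1), so convexity does not explain Theorem 2.2 even for periodic chains. Take $\psi(r)=e^{-r}$, $N=4$ and $(x_1,\dots,x_4)=(-\varepsilon,0,\varepsilon,2/\rho)$. The second derivative of $2E$ in the direction $(-1,0,1,0)$ tends to $1+1-4<0$ as $\varepsilon,\rho\to0$.

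## 3. Proofs

For $t>0$ we use the notation
$$
L_n(t):=\sum_{k\ge1}(-1)^{k+1}e^{-t(x_n-x_{n-k})},\qquad R_n(t):=\sum_{k\ge1}(-1)^{k+1}e^{-t(x_{n+k}-x_n)} .
$$
Both quantities lie in $(0,1)$, and
$$
L_{n+1}=e^{-td_n}(1-L_n),\qquad R_n=e^{-td_n}(1-R_{n+1}). \tag{3.1}
$$
The partial sums of each series lie between $0$ and its first term. By dominated convergence,
$$
F_n=\int(L_n-R_n)\,d\mu. \tag{3.2}
$$
The *pressure* in the gap $I_n$ is
$$
P_n:=\int e^{-td_n}(1-L_n)(1-R_{n+1})\,d\mu. \tag{3.3}
$$
By (3.1), the integrand of $P_n$ equals $(1-L_n)R_n$, and that of $P_{n-1}$ equals $L_n(1-R_n)$. Hence
$$
F_n=P_{n-1}-P_n,\qquad 0<P_n\le\psi(d_n). \tag{3.4}
$$

### 3.1. Proof of Proposition 2.5

We translate the chain so that $y_n=0$, and set
$$
\Phi(t):=\sum_{j\le n}(-1)^je^{tx_j}+\sum_{j>n}(-1)^je^{-tx_j}=(-1)^{n+1}e^{-td_n/2}(L_n-R_{n+1}).
$$
By (3.1), $L_n-R_n+L_{n+1}-R_{n+1}=(1-e^{-td_n})(L_n-R_{n+1})$. Therefore (3.2) gives
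$$
(-1)^{n+1}(F_n+F_{n+1})=\int2\sinh(td_n/2)\,\Phi(t)\,d\mu(t). \tag{3.5}
$$

**Step 1: Sweeping the charges.** Let $W:=U-\ell$ and
$$
\lambda_k:=\frac1{1-(-1)^km},\qquad \Lambda:=\lambda_k+\lambda_{k+1}=\frac2{1-m^2},\qquad a_k:=(-1)^{k+1}W(x_k).
$$
The numbers $a_k$ may have either sign. Since $W$ is affine on $I_k$ with slope $(-1)^k/\lambda_k$,
$$
a_{k+1}+a_k=\frac{d_k}{\lambda_k},\qquad a_{k+1}-a_k=2(-1)^kW(y_k). \tag{3.6}
$$
The affine extension of $W|_{I_k}$ vanishes at the point
$$
z_k:=x_k+\lambda_ka_k=x_{k+1}-\lambda_ka_{k+1}, \tag{3.7}
$$
which need not belong to $I_k$. As $W(y_n)=0$, we have $z_n=0$ and $a_n=a_{n+1}>0$.

Consider the even, positive, smooth functions
$$
S_k(b):=\frac{\sinh(\lambda_{k+1}b)}{\sinh(\Lambda b)} .
$$
Expanding the hyperbolic sines and using $\lambda_{j+1}=\lambda_{j-1}$, we find
$$
S_{j-1}(b)e^{\lambda_{j-1}b}+S_j(b)e^{-\lambda_jb}=1\qquad\text{for all }b\in\mathbb R. \tag{3.8}
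$$
Taking $b=\mp ta_j$ and using (3.7), we get
$$
e^{\pm tx_j}=S_{j-1}(ta_j)\,e^{\pm tz_{j-1}}+S_j(ta_j)\,e^{\pm tz_j}. \tag{3.9}
$$
In other words, the charge at $x_j$ may be replaced by two charges at $z_{j-1}$ and $z_j$.

We insert (3.9) into partial sums of the two series defining $\Phi$, and collect the terms belonging to each $z_k$. The unpaired terms at the far ends tend to zero, because by (3.9) they are bounded by $e^{-t|x_j|}$. The two terms belonging to $z_n$ cancel, because $z_n=0$ and $a_n=a_{n+1}$. Hence
$$
\Phi(t)=\sum_{k<n}q_k(t)e^{tz_k}+\sum_{k>n}q_k(t)e^{-tz_k},\qquad q_k(t):=(-1)^k\big(S_k(ta_k)-S_k(ta_{k+1})\big). \tag{3.10}
$$

**Step 2: The sign of the swept charges.** The function $\chi(x):=x\coth x$ is even, strictly increasing on $(0,\infty)$, and satisfies $1\le\chi(x)\le1+x^2/3$. We have
$$
\sigma_k(b):=-\frac{S_k'(b)}b=S_k(b)\,\frac{\chi(\Lambda b)-\chi(\lambda_{k+1}b)}{b^2},
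$$
with $\sigma_k(0)=S_k(0)(\Lambda^2-\lambda_{k+1}^2)/3$. This function is even in $b$ and jointly continuous in $(m,b)$. By (3.8) and evenness, $S_k(b)\le e^{-\lambda_k|b|}$, so that
$$
0<\sigma_k(b)\le\frac{\Lambda^2}3e^{-\lambda_k|b|}. \tag{3.11}
$$
By (3.6), $a_{k+1}^2-a_k^2=2(-1)^kd_kW(y_k)/\lambda_k$. Integrating $-S_k'(b)=b\,\sigma_k(b)$ from $t|a_k|$ to $t|a_{k+1}|$, we obtain
$$
q_k(t)=\frac{t^2}{\lambda_k}\,\bar\sigma_k(t)\,d_kW(y_k),\qquad \bar\sigma_k(t):=\int_0^1\sigma_k\Big(t\sqrt{(1-\tau)a_k^2+\tau a_{k+1}^2}\Big)\,d\tau>0 .
$$
Thus $q_k(t)$ has the sign of $W(y_k)$, whatever the parity of $k$ and the value of $t$. We define
$$
\omega_k:=\frac1{\lambda_k}\int\frac{2\sinh(td_n/2)}{d_n}\,t^2\,\bar\sigma_k(t)\,e^{-t\,\mathrm{sgn}(k-n)z_k}\,d\mu(t)>0 .
$$
Since $|W(y_k)|\le2|y_k|$, the identity (2.2) follows from (3.5), (3.10) and Fubini's theorem, once we show that the weights are finite and satisfy (2.3).

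**Step 3: Bounds on the weights.** If $|y_k|\le4$, then $\lambda_k$, $|a_k|$, $|a_{k+1}|$ and $|z_k|$ are bounded in terms of $\kappa$. We use $2\sinh(td_n/2)\ge td_n$ and restrict the integral to a fixed compact subset of $(0,\infty)$ of positive $\mu$-measure. This gives $\omega_k\ge c$.

For the upper bound let $k>n$, the case $k<n$ being symmetric. By (3.7),
$$
\zeta_k:=z_k+\lambda_k\min(|a_k|,|a_{k+1}|)\ \ge\ \min\big(x_k+\lambda_k(a_k+|a_k|),\,x_{k+1}\big)\ \ge\ x_k .
$$
The last inequality is strict for $k=n+1$, since $a_{n+1}>0$. So $\zeta_k>x_{n+1}$ for all $k>n$. Using (3.11), $\lambda_k>1/2$ and $2\sinh(td_n/2)\le td_ne^{tx_{n+1}}$, we get
$$
\omega_k\le\Lambda^2\int t^3e^{-t(\zeta_k-x_{n+1})}\,d\mu(t)=\Lambda^2\,|\psi'''(\zeta_k-x_{n+1})|<\infty .
$$
In particular, $\omega_k\le\Lambda^2|\psi'''(\operatorname{dist}(I_k,I_n))|$ for $|k-n|\ge2$.

If $|y_k|\ge r\ge4$ and $x\in I_k$, then $|x|\ge r-1$, $|y_k|\le2|x|$ and $\operatorname{dist}(I_k,I_n)\ge|x|-\frac32\ge|x|/2$. The sum in (2.3) is therefore at most
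$$
G(r):=\frac{16}{(1-\kappa^2)^2}\int_{r-1}^\infty s\,|\psi'''(s/2)|\,ds .
$$
This function is finite and integrable on $[4,\infty)$, because
$$
\int_3^\infty s^2|\psi'''(s/2)|\,ds\le\int e^{-3t/4}\int_0^\infty s^2t^3e^{-ts/4}\,ds\,d\mu(t)=128\,\psi(3/4).\qquad\square
$$

### 3.2. Proof of Theorem 2.2

Since $F_n+F_{n+1}=0$, (3.4) shows that $P_n$ depends only on the parity of $n$. Hence $\psi(d_n)\ge\min(P_0,P_1)>0$, and the gaps are bounded. After a dilation we may assume that $d_k\le1$ for all $k$. We will not need a lower bound on the gaps.

**Step 1: Both phases have positive density.** We claim that there is $j\in\mathbb N$ such that every interval of length $j$ meets each of the sets $\{u=1\}$ and $\{u=-1\}$ in measure at least $1/j$.

Otherwise there is $i\in\{0,1\}$ such that, for infinitely many $j$, some interval of length $j$ meets $\{u=(-1)^i\}$ in measure less than $1/j$. Choose a gap $I_n$ with $n\equiv i \pmod 2$ within distance $1$ of the centre of this interval. We have
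$$
R_{n+1}(t)=\int_{I_{n+2}\cup I_{n+4}\cup\cdots}te^{-t(x-x_{n+1})}\,dx,
$$
and $L_n(t)$ is the analogous integral over $I_{n-2}\cup I_{n-4}\cup\cdots$. For $j\ge5$ it follows that
$$
d_n\le\frac1j,\qquad \max\big(L_n(t),R_{n+1}(t)\big)\le\frac tj+e^{-t(j/2-2)} .
$$
So the integrand of $P_n=P_i$ in (3.3) tends to $1$ for each $t$ as $j\to\infty$. Fatou's lemma gives $P_i\ge\mu((0,\infty))$. This contradicts $P_i\le\psi(d_i)<\mu((0,\infty))$, and the claim is proved.

An interval of length $l\ge j$ contains at least $l/(2j)$ disjoint intervals of length $j$. With $\kappa_0:=1-j^{-2}$ we conclude that
$$
|U(\beta)-U(\alpha)|\le\kappa_0(\beta-\alpha)\qquad\text{whenever }\beta-\alpha\ge j. \tag{3.12}
$$
We set $\delta:=(1-\kappa_0)/2$, take $c$ and $G$ from Proposition 2.5 with $\kappa:=\kappa_0+\delta$, and define $\gamma:=2G/c$.

**Step 2: Touching by barriers.** Let $|m_0|\le\kappa_0$, let $B:\mathbb R\to\mathbb R$ be $K$-Lipschitz, and fix a sign $\pm$. Suppose that
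$$
k\mapsto\pm\big(U(y_k)-m_0y_k\big)-B(y_k)
$$
attains its maximum at $k=n$. Suppose also that $B$ is concave and $\delta$-Lipschitz on $(y_n-r,y_n+r)$ for some $r\ge4$, and that $B''\le-\eta<0$ on $(y_n-4,y_n+4)$ in the sense of distributions. We claim that
$$
\eta\le K\gamma(r). \tag{3.13}
$$

Let $b$ be the right derivative of $B$ at $y_n$, and let $\ell$ be the affine function with slope $m_0\pm b\in[-\kappa,\kappa]$ and $\ell(y_n)=U(y_n)$. For all $k$,
$$
\pm\big(U(y_k)-\ell(y_k)\big)\le B(y_k)-B(y_n)-b(y_k-y_n).
$$
The right-hand side is always at most $2K|y_k-y_n|$, and it is nonpositive if $|y_k-y_n|<r$. The gaps meeting $(y_n+2,y_n+3)$ have total length at least $1$ and satisfy $\frac32\le y_k-y_n\le\frac72$. For these gaps the right-hand side is at most $-\frac\eta2(y_k-y_n)^2\le-\eta$. Now (2.2) and (2.3) give $0\le-c\eta+2KG(r)$, which is (3.13).

Both barriers below are built from one profile. Since $\gamma$ is integrable, we can choose $r_0\ge8$ with $3\int_{r_0}^\infty\gamma(s-4)\,ds\le\delta$. Define $A$ on $[0,\infty)$ by
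$$
A(0)=0,\qquad A'(z)=3\int_{\max(z,r_0)}^\infty\gamma(s-4)\,ds .
$$
Then $A$ is increasing, concave and $\delta$-Lipschitz, and $A(z)=o(z)$ as $z\to\infty$. With $r_1:=r_0+4$, the monotonicity of $\gamma$ gives
$$
A''\le-3\gamma(r)\quad\text{on }(r-4,r+4),\qquad\text{for every }r\ge r_1. \tag{3.14}
$$

**Step 3: The function $u$ has a mean.** Let $\beta-\alpha\ge j$, and let $\ell_0$ be the affine function that agrees with $U$ at $\alpha$ and $\beta$. By (3.12), its slope lies in $[-\kappa_0,\kappa_0]$. With $D(x):=\operatorname{dist}(x,\{\alpha,\beta\})$ we have $|U-\ell_0|\le2D$. Define
$$
B:=A\circ D\ \text{ on }[\alpha,\beta],\qquad B:=2D\ \text{ elsewhere}.
$$
This function is nonnegative and 2-Lipschitz, and it is concave and $\delta$-Lipschitz on $[\alpha,\beta]$. We claim that
$$
|U(y_k)-\ell_0(y_k)|\le B(y_k)+2r_1\qquad\text{for all }k. \tag{3.15}
$$

This is clear for $y_k\notin[\alpha,\beta]$, and only finitely many midpoints lie in $[\alpha,\beta]$. So if (3.15) fails, then for one of the signs the sequence $\pm(U-\ell_0)(y_k)-B(y_k)$ has a maximum larger than $2r_1$, attained at some $y_n\in[\alpha,\beta]$. Since $|U-\ell_0|\le2D$, we have $r:=D(y_n)>r_1$. By (3.14), $B''\le-3\gamma(r)$ on $(y_n-4,y_n+4)$, as the corner of $B$ at $(\alpha+\beta)/2$ is concave. Then (3.13) gives $3\gamma(r)\le2\gamma(r)$, a contradiction.

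Choose a sequence $\beta\to\infty$ along which $U(\beta)/\beta$ converges to some $m_*\in[-\kappa_0,\kappa_0]$. For each fixed $\alpha$, the slope of $\ell_0$ then tends to $m_*$. Put $V_k:=U(y_k)-m_*y_k$. Taking $\alpha=y_i$ in (3.15) and using $B(x)\le A(x-\alpha)$ on $[\alpha,\beta]$, we obtain in the limit
$$
|V_k-V_i|\le A(y_k-y_i)+2r_1\qquad\text{for all }i\le k .
$$
In particular, $V_k=o(|y_k|)$ as $k\to\pm\infty$.

**Step 4: The sequence $V$ attains its maximum.** For $0<\varepsilon\le\delta/2$ let
$$
B_\varepsilon(x):=\varepsilon\big(|x|+A(|x|)\big).
$$
This function is $2\varepsilon$-Lipschitz, and concave on each side of the origin. By Step 3, $V_k-B_\varepsilon(y_k)$ tends to $-\infty$ as $|k|\to\infty$, so it attains its maximum at some $n$. If $r:=|y_n|\ge r_1$, then (3.13) and (3.14) give $3\varepsilon\gamma(r)\le2\varepsilon\gamma(r)$, which is impossible. Hence
$$
V_k\le B_\varepsilon(y_k)+\max_{|y_i|\le r_1}V_i\qquad\text{for all }k .
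$$
The maximum on the right is taken over a finite set that does not depend on $\varepsilon$. Letting $\varepsilon\to0$, we see that $V$ attains its supremum.

**Step 5: Conclusion.** We apply (2.2) with $m=m_*$ at an index where $V$ is maximal. All terms of the sum are nonpositive, the weights are positive, and the sum vanishes. So $V$ is constant. The equation $V_{k+1}=V_k$ reads
$$
(-1)^k(d_k-d_{k+1})=m_*(d_k+d_{k+1}).
$$
It says that $(1-(-1)^km_*)\,d_k$ does not depend on $k$. Since $|m_*|<1$, we get $d_{k+2}=d_k$.

Summing the geometric series in (3.2), we finally obtain
$$
H=F_0=\int\frac{e^{-td_1}-e^{-td_0}}{1-e^{-t(d_0+d_1)}}\,d\mu(t),
$$
which vanishes only if $d_0=d_1$. $\square$

### 3.3. Proof of Corollary 2.3

The function $\psi(r):=\int_r^\infty v$ satisfies (2.1). We label the jumps increasingly by consecutive integers, so that $u=(-1)^n$ immediately to the right of $x_n$. We define $F_n$ as before, with finite sums if the jumps end on one side. Integrating gap by gap, we find that for small $\varepsilon>0$
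$$
\int_{|y-x_n|>\varepsilon}v(x_n-y)u(y)\,dy=2(-1)^nF_n,
$$
since the two boundary terms $\pm\psi(\varepsilon)$ cancel. The hypothesis therefore says that $F_n=(-1)^nH$, where $2H$ is the common value.

Suppose that there is a first jump. Replacing $u$ by $-u$ if necessary, we may call it $x_0$. Then
$$
0=F_0+F_1=-\sum_{k\ge2}(-1)^k\big(\psi(x_k-x_1)-\psi(x_k-x_0)\big).
$$
The sum is not empty, because there are at least three jumps. The terms in parentheses are positive and strictly decreasing in $k$, because $\psi$ is strictly decreasing and strictly convex. So the right-hand side is negative, a contradiction. By reflection there is no last jump either. Thus the jumps form a chain, and Theorem 2.2 applies. $\square$

### 3.4. Proof of Theorem 2.6

**Step 1: An inequality for finite chains.** We show that for all $x_1<\dots<x_M$ and $\xi\in\mathbb R^M$,
$$
\sum_{i<j}(-1)^{j-i+1}\frac{(\xi_j-\xi_i)^2}{x_j-x_i}\ge0. \tag{3.16}
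$$
We may assume that $M$ is odd, since otherwise we can add a point $x_{M+1}$ with $\xi_{M+1}=0$ and send it to $+\infty$. For $h\in\mathbb R^M$ let
$$
\Delta(h):=\sum_{i<j}(-1)^{j-i+1}|h_j-h_i|=-\int_{\mathbb R}\Big(\sum_{h_i\le\theta}(-1)^i\Big)\Big(\sum_{h_j>\theta}(-1)^j\Big)\,d\theta .
$$
The two factors are integers with sum $-1$, so their product is nonpositive and $\Delta(h)\ge0$. This is the hypermetric inequality. For the increasing vector $h=x$, the first factor is $0$ or $-1$, so the product vanishes and $\Delta(x)=0$.

Since $\int_{-R}^R(|s-\tau|-|\tau|)\,d\tau=s^2$ for $|s|\le R$, the left-hand side of (3.16) equals, for large $R$,
$$
\int_{-R}^R\big(\Delta(\xi-\tau x)-|\tau|\,\Delta(x)\big)\,d\tau\ge0 .
$$

**Step 2: Convexity.** Let $v(r):=-\psi'(r)=(1+p)r^{-2-p}$. We regard $F=(F_1,\dots,F_N)$ as a function of $(x_1,\dots,x_N)$ on the open convex set of $N$-periodic chains of density $\rho$. The differentiated series converge absolutely and locally uniformly, so $F$ is $C^1$. For an $N$-periodic sequence $\xi$,
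$$
Q_X(\xi):=-\xi\cdot DF(X)\xi=\sum_{i=1}^N\sum_{j>i}(-1)^{j-i+1}v(x_j-x_i)(\xi_j-\xi_i)^2 .
$$
We write
$$
v(r)=\frac1r\int_0^\infty(T-r)_+\,w(T)\,dT,\qquad w(T):=(1+p)^2(2+p)\,T^{-3-p}>0 .
$$
For a bounded interval $J$, let $\Gamma(J)$ be the left-hand side of (3.16) formed with the particles in $J$. These particles are consecutive, so $\Gamma(J)\ge0$. The set of $s$ for which $(s,s+T)$ contains both $x_i$ and $x_j$ has measure $(T-|x_j-x_i|)_+$. By periodicity and absolute convergence,
$$
Q_X(\xi)=\int_0^\infty w(T)\int_0^{N/\rho}\Gamma\big((s,s+T)\big)\,ds\,dT\ge0 .
$$
For each $i$, the windows that contain exactly the particles $x_i,x_{i+1}$, or a periodic copy of them, have positive measure. For these windows $\Gamma=(\xi_{i+1}-\xi_i)^2/d_i$. Hence $Q_X(\xi)>0$ unless $\xi$ is constant. Integrating along the segment from $X'$ to $X$ proves part 1.

**Step 3: Relaxation.** Along the maximal solution of $\dot x=F$, the time derivative of $|F|^2$ is $-2Q_X(F)\le0$. So $|F|\le C_0$, where $C_0$ depends on the initial chain. The largest gap has length at least $1/\rho$, and (3.4) then gives
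$$
P_n\le\psi(1/\rho)+NC_0\qquad\text{for all }n .
$$
If $I_n$ is a smallest gap and $d$ is its length, then $L_n,R_{n+1}\le e^{-td}$. By (3.3),
$$
P_n\ge\int e^{-td}(1-e^{-td})^2\,d\mu=\psi(d)-2\psi(2d)+\psi(3d)=c_p\,d^{-1-p},
$$
with $c_p>0$. The gaps are therefore bounded below uniformly in time. By (3.4) we also have $\sum_{n=1}^NF_n=0$, so $\sum_{n=1}^Nx_n$ is conserved. Thus the solution stays in a compact set of chains, and it is global.

On this compact set there is $\nu>0$ such that $Q_X(\xi)\ge\nu|\xi|^2$ whenever $\sum_{n=1}^N\xi_n=0$. Taking $\xi=F$, we see that $|\dot x|=|F|$ decays exponentially with rate $\nu$. So the solution converges exponentially fast to a chain with $F=0$, which is equidistant by Theorem 2.2. $\square$
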